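# The Worst-Case Memory of Pebbling with Partial Computations and Re-computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Papp, Sobczyk and Yzelman studied a red-blue pebble game in which the inputs of an operation can be aggregated one at a time. They asked for the general properties of this game when values can also be re-computed. We determine how much fast memory the combined model needs, in the worst case, to evaluate an $n$-node DAG without saving intermediate values to slow memory. With either technique alone, the answer is at least $n-1$. With both, it is
$$\frac n4+\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{n}{\log_2^2 n}.$$
We also find the price of approaching this limit. For fixed $\varepsilon>0$ and large $n$, memory $(\frac14+\varepsilon)n$ increases the work by only a constant factor. In the worst case, the best such factor is $2^{2^{(\pi/2+o(1))/\sqrt\varepsilon}}$ as $\varepsilon\to0$.

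Our lower bound method applies to every DAG. For any set $T$ of non-source nodes, every such evaluation passes through a memory state whose removal leaves no path with more than three quarters of $T$. This constant is optimal. We use the method to find a sharp I/O threshold for the complete DAG. We also show that a family of DAGs can be evaluated in memory $o(n)$ if and only if removing $o(n)$ nodes reduces its depth to $o(n)$.

## 1 Introduction

When the intermediate values of a computation do not fit into fast memory, they are usually moved to a slower memory and back. The red-blue pebble game (RBP) of Hong and Kung [8] is the standard model for this cost. The computation is a directed acyclic graph (DAG) $G=(V,E)$ on $n$ nodes, and red and blue pebbles mark the values in fast and slow memory.

There are two natural ways to avoid such transfers. With *re-computation*, we discard a value and derive it again when it is needed. With *partial computations*, we use the associativity and commutativity of an operation to collect its inputs one by one in an accumulator. Papp, Sobczyk and Yzelman [13], following Sobczyk [17], captured the second method in the partial-computing red-blue pebble game (PRBP). Their analysis is mainly for the one-shot game. They single out the combination of the two methods as a direction for future work, and leave the corresponding lower bound tools open.

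The first question about the combined model is how much memory it can save. The critical example is the complete DAG $K_n$, with an edge $(i,j)$ for all $1\le i<j\le n$. It contains every $n$-node DAG, and it describes recurrences with full history,
$$x_j=g_j\Big(\bigoplus_{i<j}f_{ij}(x_i)\Big),$$
such as forward substitution with coefficients generated on the fly. On this DAG, neither method alone can save more than one memory cell.

In this paper, we show that together they save a factor of exactly four, asymptotically. Every $n$-node DAG can be evaluated with $(\frac14+o(1))n$ red pebbles without saving any intermediate value, and $K_n$ requires this many. Our upper and lower bounds also agree in the second-order term (Theorem 6.1). Here the inputs may be read repeatedly; if there is one source and one sink, one more pebble reduces the whole I/O cost to $2$.

We then consider the amount of re-computation. With memory $(\frac14+\varepsilon)n$, each operation needs to be repeated only a constant number of times. This constant is doubly exponential in $1/\sqrt\varepsilon$, and we prove that this is necessary on $K_n$, with the same leading coefficient in the top exponent (Theorem 6.2). For a fast memory of size $2\le r\le(\frac14-\varepsilon)n$, the I/O cost of $K_n$ is $\Theta(n^2/r)$ even if re-computation is free (Theorem 6.3).

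These lower bounds require a new tool. The partition methods of [8, 13] are built on dominator sets, which give nothing here: the single source of $K_n$ dominates the entire DAG. We instead study the order in which the nodes will next be finished. This yields a separator theorem for arbitrary DAGs (Theorem 5.5), which shows that in-degree $O(\log n)$ already suffices to approach the worst case.

Finally, we use the separator theorem to identify the DAGs on which much larger savings are possible. If memory $o(n)$ is achievable at all, then it is achieved by keeping a fixed set of checkpoints and re-computing everything else depth-first (Theorem 7.1).

## 2 Related Work

Partial computations were added to red-blue pebbling in [17, 13]. The edge partitions of [13] give I/O lower bounds in the one-shot game, and they also apply to approximate attention [14]. We use the from-scratch form of re-computation outlined in [13, Appendix B.1].

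Without partial computations, worst-case memory is a classical topic. Hopcroft, Paul and Valiant [9] showed that $O(n/\log n)$ pebbles suffice for bounded in-degree, and Paul, Tarjan and Celoni [15] proved this tight up to a constant. Lengauer and Tarjan [11] found the corresponding time-space trade-off, which is also doubly exponential. Bilardi and De Stefani [3] give the bound $O(|E|/\log|E|+\Delta_{in})$ for maximum in-degree $\Delta_{in}$. These results offer no saving on dense DAGs.

Technically, the closest work is on First-Fit coloring of interval graphs. The column construction of Pemmaraju, Raman and Varadarajan [16], as refined in [12], bounds the performance ratio of First-Fit by $8$. If we view the lifetimes of pebbles as intervals, this already implies that $K_n$ needs $n/8$ pebbles. Our Lemmas 5.3 and 5.4 are a one-sided version of their construction, and Lemma 5.7 adds a new accounting scheme to it.

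Our strategy resembles the recursive "caps" of Witsenhausen [18] and Chrobak and Ślusarek [5], which show that the First-Fit ratio is at least $4$. The recurrence behind its block sizes is familiar from online bidding [4]. However, pebbling and coloring have different answers: Kierstead, Smith and Trotter [10] proved that the First-Fit ratio is at least $5$.

DAGs that retain long paths after node removals, known as depth-robust DAGs, go back to Erdős, Graham and Szemerédi [6]. Alwen, Blocki and Pietrzak showed that they require a large memory usage summed over time [1], and combined them with the DAGs of [15] to obtain sustained space bounds [2]. Our bounds concern peak memory when both partial computations and unlimited time are available.

## 3 Pebbling With Partial Computations and Re-computation

We write $[m]=\{1,\dots,m\}$ and $x^+=\max(x,0)$. Logarithms have base $2$. The *depth* of a DAG is the largest number of nodes on a directed path.

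In PRBP, a red pebble is *light* if its value is also in slow memory, and *dark* otherwise. An edge is *marked* when it has been aggregated into the stored value of its head. Initially, the sources have blue pebbles and no edge is marked. With re-computation, the rules are as follows.

1. **Save:** turn a dark red pebble into a light red and a blue pebble.
2. **Load:** add a light red pebble to a node with a blue pebble.
3. **Partial compute:** choose an unmarked edge $(u,v)$, where $u$ has a red pebble and all its in-edges marked, and $v$ has a red pebble or no pebble. Mark the edge, and leave only a dark red pebble on $v$.
4. **Delete:** remove a light red pebble.
5. **Clear:** remove all pebbles from a non-source node and unmark its in-edges.

Discarding a dark red pebble thus always counts as a clear step. The game ends when every sink has a blue pebble and all its in-edges marked. For a DAG without isolated nodes, $\mathrm{OPT}(G,r)$ is the least number of saves and loads with at most $r$ red pebbles at any time.

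If no intermediate value is saved, a single color suffices. Call a node *finished* when it has a pebble and all its in-edges are marked. The *spill-free game* has three rules.

1. **Open:** place a pebble on a node that has none.
2. **Partial compute:** mark an unmarked edge $(u,v)$, where $u$ is finished and $v$ has a pebble.
3. **Clear:** remove the pebble from a node and unmark its in-edges.

A *strategy* starts with no pebbles or marks, and finishes every node at least once. Its *work* is its number of partial compute steps. We denote by $\mathrm{MEM}(G)$ the least number of simultaneous pebbles that allows a strategy. A strategy restricts to any subgraph, so $\mathrm{MEM}$ is monotone under taking subgraphs.

A *lifetime* of a node lasts from an opening to the next clearing, or to the end of the game. Lifetimes in which the node is never finished have no effect, and can be omitted.

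**Proposition 3.1.** *With $r=\mathrm{MEM}(G)$, PRBP can be played so that only sources are loaded and only finished sinks are saved. If $G$ has one source and one sink, then $\mathrm{OPT}(G,r)=2$ for $r>\mathrm{MEM}(G)$. In general, $\mathrm{OPT}(G,r)\ge \mathrm{MEM}(G)-r$.*

*Proof.* Take a spill-free strategy without unfinished lifetimes. Opening and clearing a source become a load and a delete. Any other opening is postponed to the first partial compute step into the node. Each sink is saved when first finished; we then delete its red pebble and omit all later steps on it. A unique source can be kept in fast memory throughout with one extra pebble.

Conversely, in a PRBP pebbling, regard a source as pebbled while it has a red pebble, and any other node as pebbled while it has any pebble. This gives a spill-free strategy whose number of pebbles is at most $r$ plus the number of saves. ∎

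## 4 A strategy for every DAG

After a topological ordering, every $n$-node DAG is a subgraph of $K_n$. It therefore suffices to pebble $K_n$.

### 4.1 Motivating examples

Without partial computations, the sink of $K_n$ requires $n$ pebbles, however much we re-compute. With partial computations but without re-computation, each non-source node has a single lifetime. These $n-1$ time intervals intersect pairwise, so they have a common point, and we need at least $n-1$ pebbles.

With both methods, we can do the following. Open node $n-1$, and collect its inputs during a recursive evaluation of $K_{n-2}$. Then open $n$, mark $(n-1,n)$ and clear $n-1$. Finally, collect the other inputs of $n$ during a second evaluation of $K_{n-2}$. This spends one pebble for every two nodes.

We can do better by replacing the two top nodes with blocks of different sizes. For instance, blocks of sizes $1,2,3,3$, counted from the top, give $n/3+O(1)$ pebbles in the procedure below.

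### 4.2 The general strategy

For an integer $p\ge4$, define
$$\theta=\frac\pi p,\qquad \gamma=\gamma_p=4\cos^2\theta,\qquad z_i=(2\cos\theta)^{i-1}\,\frac{\sin i\theta}{\sin\theta}.$$
Then $z_0=0$, $z_1=1$, and
$$z_{i+1}=\gamma\,(z_i-z_{i-1}).\tag{1}$$
Since $z_i>0$ for $0<i<p$ and $z_p=0$, this gives $z_0<z_1<\dots<z_{p-2}=z_{p-1}\le2^{p-2}$. We also have
$$\frac1{\gamma_p}=\frac{1+\tan^2\theta}4=\frac14+\frac{\pi^2}{4p^2}+O(p^{-4}).\tag{2}$$

**Lemma 4.1.** *For integers $p\ge4$ and $M\ge1$, every $n$-node DAG has a strategy with at most*
$$n/\gamma_p+n/M+M2^p$$
*pebbles that marks each edge at most $p^{n/M}$ times.*

*Proof.* Let $k=p-2$, $b_i=\lceil Mz_i\rceil$ and $\kappa=1/\gamma+1/M$. Note that $b_{k+1}=b_k\le M2^p$. For $i\in[k]$, we have $b_{i+1}\ge M$, so (1) gives
$$b_i-b_{i-1}\le Mz_{i+1}/\gamma+1\le\kappa\, b_{i+1}.\tag{3}$$

We define a procedure $\mathrm{Stream}(j)$ on $K_n$. It starts and ends with no pebbles on $[j]$, and finishes each node of $[j]$ at some time. If $j\le b_k$, it opens, finishes and clears all these nodes directly.

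Otherwise, let $L_i$ be the block of nodes in $(j-b_i,\,j-b_{i-1}]$, so that $L_{k+1}$ is empty. For $i=k,k-1,\dots,1$, we do the following.

1. Open $L_i$, mark all edges from the finished block $L_{i+1}$ to $L_i$, and clear $L_{i+1}$.
2. Call $\mathrm{Stream}(j-b_{i+1})$. When a node is finished for the first time in this call, mark its edges to $L_i$.
3. Finish $L_i$ by marking its internal edges in topological order.

In the end, we clear $L_1$. Steps 1 and 2 supply all inputs of $L_i$ from outside the block, so step 3 is valid. All blocks get finished, and the first recursive call finishes the nodes below them.

By induction, $\mathrm{Stream}(j)$ uses at most $\kappa j+b_k$ pebbles on $[j]$. Indeed, it uses at most $b_k$ outside its recursive calls. During the call for $L_i$, it uses at most $|L_i|+\kappa(j-b_{i+1})+b_k$, and (3) applies.

The recursion has depth at most $n/M$ and branching factor $p-2$, so there are at most $p^{n/M}$ calls. Each call itself opens a node at most once, and an edge is marked at most once per opening of its head. ∎

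## 5 Lower bound tools

### 5.1 Traces

Consider a strategy with $N$ steps, and let $P_a$ be the set of pebbled nodes after $a$ steps. Let $\tau_a(v)$ be the first time after $a$ at which $v$ is in the finished state, or $\infty$ if there is none.

**Lemma 5.1.** *If $G-P_a$ contains a path from $u$ to $v$, then $\tau_a(u)\le\tau_a(v)$.*

*Proof.* It suffices to consider an edge $(u,v)$. As $v\notin P_a$, this edge is unmarked at time $a$. It has to be marked by time $\tau_a(v)$, and $u$ is finished when this happens. ∎

The following definition retains the information that we need.

**Definition 5.2.** A *trace of height $m\ge1$* consists of sets $F_j\subseteq[N]$ for $j\in[m]$, and sets $B_a\subseteq[m]$ for $0\le a\le N$. With $\tau_a(j)=\min\{t\in F_j:t>a\}$ and $\min\emptyset=\infty$, we require that

(i) $B_0=\emptyset$ and $F_m\neq\emptyset$;

(ii) if $j\notin B_a$, then $\tau_a(j)>a+1$;

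(iii) if $i<j$ and $i,j\notin B_a$, then $\tau_a(i)\le\tau_a(j)$.

The *width* of the trace is $\max_a|B_a|$.

For example, take a strategy for $K_n$ and a set $T$ of non-source nodes $v_1<\dots<v_m$. Let $F_j$ be the times at which $v_j$ is finished, and let $B_a=\{j:v_j\in P_a\}$. Property (ii) holds because a non-source node cannot be opened and finished in one step, and (iii) follows from Lemma 5.1. We call this the *trace on $T$*.

Following [16], we call the times $0,\dots,N$ *columns*, and discard them gradually. A *sieve* is a sequence
$$\{0,\dots,N\}=C_0\supseteq C_1\supseteq\dots\supseteq C_m\ni0$$
with the following property: a column $c$ is discarded in round $i$ only if $i\notin B_c\cup B_a$, where $a$ is the left neighbor of $c$ in $C_{i-1}$.

**Lemma 5.3.** *In every sieve, $C_m\ne\{0\}$.*

*Proof.* For $a\in C_i$, let $\mathrm{next}_i(a)$ be the next column of $C_i$, or $N$ if there is none. We show by induction that
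$$\tau_a(j)>\mathrm{next}_i(a)\quad\text{for all }a\in C_i\text{ and }j\in[m]\setminus B_a\text{ with }j\ge i.$$
For $i=0$, this follows from (ii).

In round $i$, we only need to consider a surviving column $c_0$ that is followed by a maximal run $c_1,\dots,c_q$ of discarded columns, with $q\ge1$. Then $i$ belongs to none of $B_{c_0},\dots,B_{c_q}$. By induction, $F_i$ misses each interval $(c_l,\mathrm{next}_{i-1}(c_l)]$. Hence $\tau_{c_0}(i)>\mathrm{next}_i(c_0)$. By (iii), the same holds for all $j>i$ outside $B_{c_0}$.

If $C_m=\{0\}$, we obtain $\tau_0(m)>N$, contradicting (i). ∎

**Lemma 5.4.** *A trace of height $m$ has width at least $m/4$.*

*Proof.* Give each column a counter $x_c$, initially $0$. Column $0$ always survives, and its counter stays $0$. In round $i$, every other column $c$, with left neighbor $a$, follows the first rule that applies.

1. If $i\in B_c$, increase $x_c$ by one.
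2. If $x_c>0$, decrease $x_c$ by one.
3. If $i\in B_a$, keep $c$ with $x_c=0$.
4. Otherwise, discard $c$.

This is a sieve. For a surviving column $c\neq0$, consider the quantity
$$4\,|B_c\cap[i]|-2x_c+x_a .$$
In round $i$, it grows by at least $4-2-1$ under rule 1, at least $2-1$ under rule 2, and exactly $1$ under rule 3. If $a$ is discarded, then $x_a=0$, so passing to the new left neighbor does not decrease the quantity. Hence it is at least $i$ after round $i$.

By Lemma 5.3, some column $c\in C_m$ has left neighbor $0$. This column satisfies $4|B_c|\ge m$. ∎

### 5.2 A separator theorem for paths

**Theorem 5.5.** *Let $T$ be any set of non-source nodes in a DAG $G$. Every spill-free strategy has a time $a$ such that each path in $G-P_a$ contains at most $\frac34|T|$ nodes of $T$.*

*Proof.* Assume $T\neq\emptyset$. Order its nodes as $v_1,\dots,v_m$ by their first finishing times, which are distinct. By Lemma 5.1 with $a=0$, every path of $G$ respects this order.

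Let $F_j$ be the times at which $v_j$ is finished, and let $B_0=\emptyset$. For $a>0$, choose a path in $G-P_a$, possibly empty, with the most nodes of $T$. Let $B_a$ be the indices of the nodes of $T$ that it misses.

This is a trace. Property (ii) holds as before, since $j\notin B_a$ implies $v_j\notin P_a$. Property (iii) holds for $a=0$ by the choice of the order, and for $a>0$ by Lemma 5.1. Lemma 5.4 now gives a time $a>0$ with $|B_a|\ge m/4$. ∎

The constant $\frac34$ cannot be decreased, since Lemma 4.1 pebbles $K_n$ with $(\frac14+o(1))n$ pebbles.

**Corollary 5.6.** *For every fixed $\varepsilon>0$, there is a family of $n$-node DAGs with in-degree $O(\log n)$ and $\mathrm{MEM}(G)\ge(\frac14-\varepsilon)n-O(1)$.*

*Proof.* By [2, Theorem 4.1], there are DAGs of in-degree $O(\log n)$ in which removing any $e$ nodes leaves depth at least $d$, whenever $e+d\le(1-\varepsilon)n$. Theorem 5.5, applied to all non-source nodes, gives at most $\mathrm{MEM}(G)$ nodes whose removal leaves depth at most $\frac34n+1$. ∎

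### 5.3 A sharper bound for traces

The strategy of Section 4 approaches the ratio $4$ by using block sizes on many scales, but a trace of height $m$ has room for only about $\log m$ scales. We now show that this obstruction applies to every strategy.

**Lemma 5.7.** *A trace of height $m$ has width at least $m/\gamma_p$, where $p=\lceil\log m\rceil+14$.*

Intuitively, each element of $B_c$ pays for $\gamma$ rounds of survival of column $c$. A column that survives only because of its neighbor incurs a debt. It has to repay this debt in order to outlive that neighbor. The main task is to bound the rate of repayment.

*Proof.* We use $\theta$, $\gamma$ and $z_i$ from Section 4.2. Since $p\ge14$, we have $3<\gamma<4$.

**An auxiliary function.** Let $\alpha_k=z_k/12$. Let $H$ be the piecewise linear function on $[0,\alpha_{p-6}]$ with $H(0)=0$ and $H(\alpha_k)=\alpha_{k+1}$ for $1\le k\le p-6$. Since $\cos^p\theta\ge1-\pi^2/(2p)\ge\frac12$, we have $\alpha_{p-6}\ge2^{p-8}/12\ge4m$.

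The ratios
$$q_k=z_{k+1}/z_k=2\cos\theta\,(\cos\theta+\sin\theta\cot k\theta)$$
decrease for $0<k<p$. By (1), the slopes of $H$ are $q_1,q_3,q_4,\dots,q_{p-5}$. The last one is
$$2\cos\theta\,\frac{\sin4\theta}{\sin5\theta}\ge\frac85\cos\theta\ge\frac32.$$
Thus $h(x)=H(x)-x$ is concave, its slopes are at least $\frac12\ge\frac1{\gamma-1}$, and $h(x)/x$ is non-increasing. For $\frac13\le\sigma\le4m$, we have $\sigma\ge\alpha_2$, and hence
$$h(\sigma)\le(\gamma-2)\,\sigma,\qquad H\big(\sigma-H(\sigma)/\gamma\big)=\sigma.\tag{4}$$
The inequality follows from $q_2=\gamma-1$. The identity holds at the points $\alpha_k$ with $k\ge2$ by (1), and between them by linearity.

**The sieve.** Every column $c\ne0$ has a *deadline* $d_c$, a *target* $t_c$ and a *rate* $u_c$, all initially $0$. After round $i$, its *credit* is $e_c=\gamma|B_c\cap[i]|$. For surviving columns, we maintain
$$d_c\ge i,\qquad e_c=d_c-u_c\,(t_c-d_c)^+.\tag{5}$$

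In round $i$, we first treat all columns with $i\in B_c$. Their credit grows by $\gamma$, and we increase $d_c$ to restore the equality in (5). One unit of deadline thus costs $1+u_c$ credit below the target, and $1$ above it.

Next, consider each column $c\neq0$ with $i\notin B_c$, and let $a$ be its left neighbor in $C_{i-1}$. If $d_c\ge i$, then $c$ survives unchanged. If $d_c<i$ and $i\notin B_a$, then $c$ is discarded. In the remaining case, $a$ *rescues* $c$, and we set
$$d_c:=i,\qquad t_c:=d_a,\qquad u_c:=\frac{i-e_c}{\sigma},\qquad\text{where }\sigma=d_a-i .$$
We call $\sigma$ the *span* of the rescue.

Deadlines never decrease. They also never exceed $4m$, since each new deadline is at most $\max(e_c,t_c,i)$, and every nonzero target is an earlier deadline.

**Claim.** *Whenever $a$ rescues $c$ with span $\sigma$, the new rate satisfies*
$$\text{(A)}\quad\sigma\ge\tfrac13\ \text{ and }\ u_c\,\sigma\le h(\sigma),\qquad\qquad\text{(B)}\quad u_c\le w:=\frac{1+u_a}{\gamma-1-u_a}.$$

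We prove this by induction on the rounds. By (A) and (4), all rates set before round $i$ lie in $[0,\gamma-2]$. Hence a credit of $\gamma$ advances a deadline by more than $1$, so round $i$ is well defined and preserves (5). We also get $\frac1{\gamma-1}\le w\le3$.

Suppose that $a$ rescues $c$ in round $i$. Write the deadline of $a$ before this round as $i-1+X$, with $X\ge0$. Let $\lambda\in[0,1]$ be the fraction of its new credit that $a$ spends below its target. Since $\gamma/(1+u_a)=1+1/w$, we have
$$\sigma=X+\lambda/w+(1-\lambda)(\gamma-1)\ \ge\ \tfrac13.\tag{6}$$

Let $D=u_c\,(t_c-i+1)^+$, using the old rate and target of $c$. As the old deadline is at least $i-1$, equation (5) gives
$$i-e_c\le1+D.\tag{7}$$
We next show that
$$D\le wX\qquad\text{and}\qquad D\le h(X).\tag{8}$$
This is clear if $t_c\le i-1$. Otherwise, the column that last rescued $c$ has had a deadline of at least $t_c>i-1$ ever since. It was therefore neither discarded nor rescued in the meantime. So it is the column $a$, its rate has not changed, and $t_c-i+1\le X$. The first inequality now follows from (B) for that earlier rescue. Furthermore, $t_c-i+1$ is at most the span of that rescue. By (A) and the monotonicity of $h(x)/x$, we get $D\le h(t_c-i+1)\le h(X)$.

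Since $w(\gamma-1)\ge1$, relations (6)–(8) give $i-e_c\le1+wX\le w\sigma$. This proves (B).

For (A), let $Y=X+\lambda/w$. We first show that
$$\lambda+D\le h(Y).\tag{9}$$
If $\lambda=0$, this is (8). If $\lambda>0$, then the deadline of $a$ has been below its target since its last rescue, say in round $i_0$ with span $\sigma_0$. Let $y$ be the number of elements of $B_a$ in $(i_0,i-1]$. Then
$$i-1+X=i_0+y\,(1+1/w),\qquad y\le i-1-i_0,\qquad (y+\lambda)(1+1/w)\le\sigma_0 .$$
The first two relations give $X\le y/w$. With the third, we get $Y\le x$, where $x=\sigma_0/(1+w)$. By (A) for the rescue of $a$,
$$x=\sigma_0-\frac{(1+u_a)\,\sigma_0}\gamma\ \ge\ \sigma_0-\frac{H(\sigma_0)}\gamma .$$
By (4), this implies $H(x)\ge\sigma_0=(1+w)x$. Therefore $h(Y)/Y\ge h(x)/x\ge w$, and $\lambda+D\le\lambda+wX=wY\le h(Y)$. This proves (9).

Finally, the slopes of $h$ are at least $\frac1{\gamma-1}$, so
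$$i-e_c\le(1-\lambda)+h(Y)\le h\big(Y+(1-\lambda)(\gamma-1)\big)=h(\sigma).$$
This proves (A), and hence the claim.

**The surviving column.** The process is thus a well-defined sieve. By Lemma 5.3, some $c\in C_m$ has left neighbor $0$. If $t_c>m$, then the last rescuer of $c$ is still in $C_m$. This rescuer lies to the left of $c$, and it is not column $0$, because $B_0=\emptyset$. This is impossible, so $t_c\le m\le d_c$. By (5), we obtain $\gamma|B_c|=d_c\ge m$. ∎

## 6 Memory, work and I/O in the worst case

We now combine these tools with the strategy of Section 4.

### 6.1 Memory

**Theorem 6.1.** *The maximum of $\mathrm{MEM}(G)$ over all $n$-node DAGs is*
$$\mathrm{MEM}(K_n)=\frac n4+\Big(\frac{\pi^2}4+o(1)\Big)\frac n{\log^2n}.$$

*Proof.* For the upper bound, apply Lemma 4.1 with $p=\lfloor\log n-6\log\log n\rfloor$ and $M=p^3$. Then $n/M+M2^p=O(n/\log^3n)$. For the lower bound, apply Lemma 5.7 to the trace on the $n-1$ non-source nodes. In both cases $p=(1+o(1))\log n$, so (2) gives the claim. ∎

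### 6.2 Work

For an $n$-node DAG with $E\neq\emptyset$, take the least work of a spill-free strategy with at most $(\frac14+\varepsilon)n$ pebbles, and divide it by $|E|$. Let $R_n(\varepsilon)$ be the maximum of this ratio over all such DAGs, and let $R(\varepsilon)=\limsup_{n\to\infty}R_n(\varepsilon)$.

**Theorem 6.2.** *$R(\varepsilon)$ is finite for every $\varepsilon>0$, and as $\varepsilon\to0$,*
$$\log\log R(\varepsilon)=\frac{\pi/2+o(1)}{\sqrt\varepsilon}.$$
*The lower bound holds on $K_n$.*

*Proof.* As $R$ is non-increasing, we can assume that $\varepsilon$ is small. Let $\delta=\varepsilon^2$, and let $n$ be large in terms of $\varepsilon$.

For the upper bound, take the least $p\ge4$ with $1/\gamma_p\le\frac14+\varepsilon-2\delta$. By (2), $p=(\pi/2+o(1))/\sqrt\varepsilon$. Lemma 4.1 with $M=\lfloor\delta n/2^p\rfloor$ uses at most $(\frac14+\varepsilon)n$ pebbles, and marks each edge at most $p^{2^{p+1}/\delta}$ times. Hence $\log\log R(\varepsilon)\le p+O(\log(1/\varepsilon))$.

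For the lower bound, we show that a strategy with little work would give a short trace of too small a width. Consider a strategy for $K_n$ with at most $(\frac14+\varepsilon)n$ pebbles, work $\rho\binom n2$, and no unfinished lifetimes. Let $W$ be the set of nodes of in-degree at least $\delta n$, so $|W|\ge(1-2\delta)n$. Each lifetime of such a node takes at least $\delta n$ work, so these nodes have at most $\rho n/\delta$ lifetimes in total.

Fix $\eta\in(0,1)$, and let $\mu=2^{(1-\eta)\pi/(2\sqrt\varepsilon)}$. Form $T$ by selecting each node of $W$ independently with probability $\mu/n$. We use the Chernoff bound in the following form: a sum of independent indicators with mean at most $\mu$ deviates from its mean by $\delta\mu$ or more in a given direction with probability at most $\xi=\exp(-\delta^2\mu/3)$.

The maximum of $|P_a\cap T|$ is attained when a node of $T$ is opened. Fix one lifetime of a node of $W$. The probability that this node is selected, and more than $(\frac14+\varepsilon+\delta)\mu$ other selected nodes have a pebble at its opening, is at most $\xi\mu/n$. Thus, with failure probability at most $(\rho\mu/\delta+2)\,\xi$, we have both
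$$(1-3\delta)\mu\le|T|\le2\mu\qquad\text{and}\qquad\max_a|P_a\cap T|\le(\tfrac14+\varepsilon+\delta)\mu+1 .$$

In this event, the ratio of width to height in the trace on $T$ is at most $\frac14+\varepsilon+O(\varepsilon^2)$. However, Lemma 5.7 and (2) show that this ratio is at least
$$\frac14+\frac{(1-o(1))\,\varepsilon}{(1-\eta)^2}.$$
For small $\varepsilon$, the event is therefore impossible, so $(\rho\mu/\delta+2)\,\xi\ge1$. This gives $\log\log\rho\ge\log\mu-O(\log(1/\varepsilon))$. As $\eta$ was arbitrary, the claim follows. ∎

### 6.3 I/O cost

**Theorem 6.3.** *Fix $\varepsilon\in(0,\frac14)$, and let $n$ be sufficiently large. If $r\ge(\frac14+\varepsilon)n$, then $\mathrm{OPT}(G,r)=2$ for every $n$-node DAG with one source and one sink. If $2\le r\le(\frac14-\varepsilon)n$, then $\mathrm{OPT}(K_n,r)=\Theta(n^2/r)$, with constants depending on $\varepsilon$.*

*Proof.* The first claim follows from Proposition 3.1 and Theorem 6.1. For the upper bound on $K_n$, we process blocks of $r-1$ consecutive nodes. We load all earlier nodes one by one into the remaining cell, and then finish and save the block.

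For $r\ge n/40$, the lower bound follows from $\mathrm{OPT}(K_n,r)\ge\mathrm{MEM}(K_n)-r\ge\varepsilon n$. Assume now that $r<n/40$. As in [8, 13], split a pebbling of cost $C$ into at most $C/r+1$ subsequences, each with at most $r$ I/O steps.

For one subsequence, let $A$ consist of the source, the nodes that are red at its start or end, and the nodes loaded or saved in it. Then $|A|\le3r+1$. Any red pebble outside $A$ is created from scratch and cleared within this subsequence.

Suppose that a node $v\notin A$ is red and finished during the subsequence. Restricting the red pebbles to $[v]\setminus A$ gives a spill-free strategy for a complete DAG with at most $r$ pebbles. By Lemma 5.4, $|[v]\setminus A|\le4r+1$, so $v\le7r+2\le8r$.

Each edge $(u,v)$ with $8r<u<v$ is marked at least once as part of a computation of $v$ that is eventually finished. By the previous paragraph, both $u$ and $v$ belong to the set $A$ of the subsequence where this happens. So a subsequence accounts for at most $16r^2$ of these edges. There are at least $n^2/4$ such edges, which gives $C\ge n^2/(64r)-r=\Omega(n^2/r)$. ∎

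## 7 DAGs with sublinear memory

Partial computations allow shallow DAGs to be evaluated in little memory, regardless of their in-degrees. We now show that, up to the removal of a few nodes, this is the only way to obtain sublinear memory. Define
$$\mathrm{CP}(G)=\min_{S\subseteq V}\big(|S|+\mathrm{depth}(G-S)\big).$$

**Theorem 7.1.** *There is an absolute constant $c>0$ such that every $n$-node DAG satisfies*
$$c\cdot\frac{\mathrm{CP}(G)^3}{n^2}\le\mathrm{MEM}(G)\le\mathrm{CP}(G).$$
*In particular, a family of DAGs has $\mathrm{MEM}(G)=o(n)$ if and only if it has $\mathrm{CP}(G)=o(n)$.*

We cannot simply apply Theorem 5.5 recursively, since its separator does not split the DAG into components. We use the lemma below instead.

**Lemma 7.2.** *If $G$ has $n$ nodes, depth $D$ and $\mathrm{MEM}(G)\le s$, then removing $O(sn^2/D^2)$ nodes reduces its depth to at most $D/2$.*

*Proof.* If $D<16$, we remove all nodes. Otherwise, divide $G$ into $D$ layers according to the longest path ending at each node. A *window of length $L$* is the union of $L$ consecutive layers. Every node has a *charge*, initially $0$, and it is *active* while its charge is below $4n/D$. Let $\beta=2^{17}s/D$.

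**Choosing the nodes to remove.** Start with $S=\emptyset$, and process all windows in order of non-increasing length. Let $I$ be the current window, of length $L$. For $Z\subseteq I\setminus S$ and $v\in I\setminus S$, let $\mathrm{loss}_Z(v)$ count the nodes $u\in I\setminus\{v\}$ that have a path to $v$ in $G-S$, but not in $G-S-Z$. As long as some nonempty $Z$ satisfies
$$|Z|\le\beta\sum_{v\in I\setminus S\text{ active}}\min\big(1,\ \mathrm{loss}_Z(v)/L\big),\tag{10}$$
we add $Z$ to $S$, and add each term of the sum to the charge of its node. In the end, $|S|\le\beta n(4n/D+1)=O(sn^2/D^2)$.

Suppose that $G-S$ still contains a path $\Pi$ with more than $D/2$ nodes.

**The total charge on $\Pi$ is at most $n$.** Fix a node $u$, and consider the nodes $v\in\Pi$ in whose loss $u$ was counted at some removal. This happens at most once for each $v$. Let $v^*$ be the last of these nodes on $\Pi$, counted in a window of length $L^*$. There are at most $L^*$ such nodes, since they occupy distinct layers between $u$ and $v^*$.

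No node of $\Pi$ is ever removed, so $u$ was disconnected from each of them no later than from $v^*$. All the corresponding windows therefore had length at least $L^*$. Thus $u$ contributes at most $1$ to the total charge on $\Pi$.

It follows that at most $D/4$ nodes of $\Pi$ are inactive. Let $T=\{v_1,\dots,v_m\}$ be its active non-source nodes, in path order. Then $m\ge D/8\ge2$. By Theorem 5.5, there is a set $P$ of at most $s$ nodes such that no path in $G-P$ has more than $3m/4$ nodes of $T$.

**Few pairs of $T$ are disconnected.** Call a pair $i<j$ *broken* if $G-P$ has no path from $v_i$ to $v_j$. A window $I$ of length $L$ contains at most $L\,|P\cap I|/\beta$ broken pairs. Otherwise, (10) would still have held for $Z=(P\cap I)\setminus S$ when we left this window. Here we use that paths between nodes of $I$ stay in $I$, and that $I$ contains at most $L$ nodes of $T$.

For an index interval $[i,j]$ of size $k$, let $I$ be the window from the layer of $v_i$ to the layer of $v_j$, and let $L$ be its length. Call the interval *heavy* if
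$$\frac LD+\frac{|P\cap I|}s>\frac{32k}m .$$
Disjoint heavy intervals have total size below $m/16$. A minimal subfamily covering the union of the heavy intervals splits into two families of disjoint intervals. Hence more than $7m/8$ indices lie in no heavy interval; we call these *good*. By the AM–GM inequality, an interval of size $k$ that contains a good index has at most
$$Ds\,(16k/m)^2/\beta\le k^2/8$$
broken pairs.

**The good nodes lie on a common path.** This step follows a standard argument for depth-robust graphs and monotonicity testing [6, 7]. Suppose that a pair $i<j$ of good indices is broken. Color $l\in[i,j]$ white if $l=i$ or $v_i$ has a path to $v_l$ in $G-P$, and black otherwise. A white index and a later black index always form a broken pair.

If at least half of the indices are black, take the shortest nonempty prefix with equally many indices of both colors, and let $k$ be its size. Its $q$-th black index is preceded by at least $q$ white indices. Hence it contains more than $k^2/8$ broken pairs, although it contains the good index $i$. If fewer than half are black, the symmetric argument applies to a suffix, which contains $j$.

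So no pair of good indices is broken, and one path of $G-P$ contains more than $7m/8$ nodes of $T$. This contradicts the choice of $P$. ∎

*Proof of Theorem 7.1.* For the upper bound, fix $S$ and finish the nodes in topological order, keeping permanent pebbles on the finished nodes of $S$ only. To finish $v$, we open it and collect its inputs one by one. An input outside $S$ is finished recursively, aggregated and cleared. The pebbled nodes outside $S$ always form a path in $G-S$, so $|S|+\mathrm{depth}(G-S)$ pebbles suffice.

For the lower bound, let $s=\mathrm{MEM}(G)$ and $d=\mathrm{CP}(G)/2$. Apply Lemma 7.2 repeatedly until the depth is at most $d$. The depth at least halves each time, so the total number of removed nodes is $O(sn^2/d^2)$. By the definition of $\mathrm{CP}(G)$, this number is at least $d$. Hence $s=\Omega(d^3/n^2)$. ∎

## 8 Conclusion and discussion

Partial computations and re-computation together reduce the worst-case memory from $n$ to $(\frac14+o(1))n$, although neither gives an asymptotic saving in the worst case on its own. Any fixed reduction factor below four costs only a constant factor in work.

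### 8.1 Alternative model variants

Appendix B.1 of [13] also suggests a stronger form of re-computation, where an old partial value can be kept and resumed several times. Our strategies do not need this. Our memory lower bounds also remain valid if several partial values of a node can be stored, copied and merged, with one pebble for each. We then let $P_a$ be the set of nodes with any stored value, and Lemma 5.1 holds with the same proof. In particular, Theorems 5.5, 6.1 and 7.1 are unchanged.

As usual for pebble games, the lower bounds do not cover algorithms that change the DAG or encode the values of different nodes together.

### 8.2 Practical remarks and future directions

Theorem 6.2 indicates that the practically relevant savings are those well below a factor of four. It would be useful to know the exact memory requirement when the work may grow by a small fixed factor, such as two or three. Furthermore, $\mathrm{MEM}$ does not count repeated loads of sources, so for DAGs with many inputs, the trade-off between such loads and spills remains to be understood. Finally, we do not know whether the lower bound in Theorem 7.1 can be improved to $\Omega(\mathrm{CP}(G)^2/n)$. This would be tight on a path.
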